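# A Distributed Stack for Monotone Primal-Dual Algorithms, and a Parallel (2+ε)-Approximation for Undirected Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a whole class of primal-dual covering algorithms can be distributed by one black-box transformation that loses only a factor $1+\epsilon$. We make two assumptions. The coefficients of the dual constraints do not increase as the solution grows, and the inequality that the sequential analysis proves for minimal solutions also holds for irredundant sets. The resulting randomized algorithm evaluates the coefficients a number of times that is polylogarithmic in the number of elements and in the ranges of costs and coefficients. It needs no other communication. If either assumption is dropped, polynomially many rounds of evaluations can be necessary.

The main application is a randomized $(2+\epsilon)$-approximation for feedback vertex set in undirected graphs with polynomially bounded integer costs. It runs in polylogarithmic depth with nearly linear work, or in $\tilde O(D+\sqrt n)$ rounds with small messages in a network of diameter $D$, which is nearly optimal. A deterministic NC algorithm attains the same ratio.

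**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory]

**General Terms:** Algorithms, Theory

**Keywords:** Distributed Algorithms, Primal-Dual, Reverse Delete, Feedback Vertex Set, Submodular Cover

## 1. INTRODUCTION

In this paper we give a general method for turning sequential primal-dual covering algorithms into distributed ones. As a consequence we obtain what is, to our knowledge, the first constant-factor approximation for weighted feedback vertex set in general undirected graphs that runs in polylogarithmic parallel time.

Panconesi and Sozio [24] derived a distributed scheduling algorithm from a sequential primal-dual one by replacing its stack with a *distributed stack* of polylogarithmic depth. They presented this as evidence that the primal-dual schema could be a systematic source of distributed algorithms, and they left its scope open. We address that question for covering problems. We do not improve the ratio for their packing problem.

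The algorithms we consider work as follows. While the current set $A$ is infeasible, each element $v$ pays towards its cost at some *rate* $d_A(v)$. An element that has paid in full joins $A$ and is pushed on a stack. Once $A$ is feasible the stack is popped, and each element that is not needed is thrown away. This last stage is called *reverse delete*.

Reverse delete is the main obstacle. In [24] conflicts involve pairs, and maximal independent sets resolve them. In general a conflict may involve arbitrarily many elements, such as the vertices of a long cycle. We show that finding a minimal solution from the rates can take polynomially many rounds.

We therefore do not look for a minimal solution. Call a set *irredundant* if each member still has positive rate when all the other members are taken. An irredundant set need not be feasible. A simple random process reaches a feasible solution almost all of whose cost lies in an irredundant subset. The algorithm never finds this subset, but its existence is enough for the analysis.

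Let $n$ be the number of elements, $W$ the ratio between the largest and smallest costs, and $\Delta$ an upper bound on the integer rates. Our results are the following. In the second and third items $\epsilon>0$ is fixed and all numbers in the input are polynomially bounded integers.

- **The general theorem (Theorem 1).** Suppose that the rates never increase as $A$ grows, and that the usual inequality proving a ratio $\rho$ holds for irredundant sets. Then $O(\epsilon^{-3}\log n\log(2\Delta W))$ evaluations of the rates give a $(1+\epsilon)\rho$-approximation with high probability. Each element acts only on its own cost, its own rates and private coins. The sequential algorithm may use $\Theta(n)$ evaluations.

- **Undirected feedback vertex set (Theorems 2 and 3).** We obtain ratio $2+\epsilon$ with high probability in $O(\log^3 n)$ parallel time with linearly many processors, in $\tilde O(D+\sqrt n)$ rounds with small messages, and in $O(\log^2 n)$ streaming passes. We also obtain it deterministically in NC. If an expected additive error of $\delta$ times the total cost is allowed, for $1/n\le\delta\le1$, then $O(\delta^{-1}\log^5 n)$ rounds suffice whatever the diameter.

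- **Scheduling (Theorem 4).** The loss minimization problem of Bar-Noy et al. [4], with fixed intervals on one resource, has a $(4+\epsilon)$-approximation in RNC. Here the sequential rates are not monotone, and we give a general device that makes such rates monotone.

- **Limits (Theorem 5).** Without either hypothesis of the general theorem, there are problems that the sequential algorithm solves exactly, but for which black-box algorithms with polynomially many evaluations need $\Omega(n^{1/5})$ rounds to reach a ratio of $o(n^{1/5})$.

For comparison, the best sequential ratio for feedback vertex set is 2 [3, 7]. The problem generalizes vertex cover, so no smaller constant is possible under the Unique Games Conjecture [18].

**Related work:** The sequential framework is that of Bertsimas and Teo [8] and of Bar-Yehuda and Rawitz [5]. Fujito [15] developed it for the submodular cover problem of Wolsey [29]. Chudak et al. [11] explained the feedback vertex set algorithms in primal-dual terms. Parallel algorithms for submodular cover such as [1] imitate the greedy algorithm and have logarithmic ratios.

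Parallel and distributed primal-dual algorithms go back to Khuller, Vishkin and Young [19]. Koufogiannakis and Young [20] treat covering constraints with few variables, where no reverse delete is needed. Chakaravarthy, Roy and Sabharwal [9] improve and extend [24]. Reverse delete has been parallelized for particular structures: set systems with small neighborhood covers [2, 26], tree augmentation [13] and Steiner forest [21]. Moat-growing algorithms such as the last one do not have monotone rates, and our theorem does not cover them.

Several of our ingredients are borrowed. Geometric steps with an almost feasible dual appear in [24, 26], among others. Our popping step resembles the marking step of Beame and Luby [6] and the sample-and-prune step of Chekuri and Quanrud [10]. Our contribution is its analysis through irredundant sets and the theorem that results. Lemma 5 adapts the counting argument of [7, 11]. Windsor [28] showed that a maximal induced forest can be found in NC, and Lemma 6 is the version of that result which we need. Section 7 adapts the partition construction of Karp, Upfal and Wigderson [17].

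## 2. PRELIMINARIES

A *covering problem* consists of a set $V$ of $n\ge2$ elements, costs $w(v)>0$, and a family of *feasible* subsets of $V$. The family contains $V$ and is closed under taking supersets. We seek a feasible set of minimum cost, and we denote this cost by $OPT$.

We write $A+v$ and $A-v$ for adding and removing one element. For a function $g$ on elements we let $g(X)=\sum_{v\in X}g(v)$. All costs lie in $[w_{\min},w_{\max}]$, and $W=w_{\max}/w_{\min}$. "With high probability" means with probability at least $1-n^{-c}$, for a constant $c$ of our choice.

**Definition 1 (Rates)** *A rate function assigns an integer $d_A(v)\in[0,\Delta]$ to each $A\subseteq V$ and $v\in V$, with $d_A(v)=0$ for $v\in A$, such that:*

*(R1) $A$ is feasible if and only if $d_A(v)=0$ for all $v$;*

*(R2) if $A+v$ is feasible and $d_A(v)=0$, then $A$ is feasible.*

*The rates are* monotone *if $A\subseteq A'$ implies $d_{A'}(v)\le d_A(v)$ for all $v$.*

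In an *evaluation at $A$*, each element starts out knowing whether it belongs to $A$ and ends up knowing its own rate $d_A(v)$. All elements know $n$, $\Delta$, $w_{\min}$ and $w_{\max}$.

The basic example is submodular cover. Here $f$ is an integer-valued nondecreasing submodular function, and $A$ is feasible if $f(A)=f(V)$. The marginal values $d_A(v)=f(A+v)-f(A)$ are monotone rates.

**Observation 1** *Let the rates be monotone. If $A\cup Y$ is feasible and $d_A(v)=0$ for all $v\in Y$, then $A$ is feasible.*

To see this, remove the elements of $Y\setminus A$ one at a time. When $v$ is removed, the remaining set contains $A$. So the rate of $v$ at that set is zero, and (R2) applies.

We use three standard models. In CONGEST, the vertices of a connected graph of diameter $D$ exchange $O(\log n)$ bits along each edge in each synchronous round. For parallel algorithms we use the CRCW PRAM. In the semi-streaming model, the edges are read in passes using $\tilde O(n)$ memory. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

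## 3. IP AND LP FORMULATIONS

Let $b(A)=\min\{d_A(O): O\text{ feasible}\}$. This quantity is used only in the analysis. The incidence vector of every feasible set satisfies

$$\min \sum_v w(v)x_v \qquad \text{s.t.}\quad \sum_v d_A(v)\,x_v\ge b(A)\quad\forall A\subseteq V,\qquad x\in\{0,1\}^V. \tag{IP}$$

For monotone rates, Observation 1 shows that $b(A)\ge1$ whenever $A$ is infeasible. Hence (IP) describes the problem exactly. The dual of its linear relaxation is

$$\max \sum_A b(A)\,y_A\qquad\text{s.t.}\quad \sum_A d_A(v)\,y_A\le w(v)\quad\forall v\in V,\qquad y\ge0. \tag{DP}$$

We call the left-hand side of the constraint for $v$ the *load* of $v$.

The sequential algorithm raises $y_A$ for the current set $A$ until a new constraint becomes tight. It has ratio $\rho$ if

$$d_A(X)\le\rho\, b(A) \tag{1}$$

for every $A$ and every *minimal completion* $X$ of $A$ [5, 8]. A minimal completion is an inclusion-minimal set $X$ for which $A\cup X$ is feasible. We require (1) for a larger family of sets.

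**Definition 2 (Irredundant sets and bounded rates)** *A set $X\subseteq V\setminus A$ is* irredundant over $A$ *if $d_{(A\cup X)-v}(v)>0$ for every $v\in X$. The rates are* $\rho$-bounded *if (1) holds for every $A$ and every $X$ that is irredundant over $A$.*

By (R2), every minimal completion is irredundant. The only difference is that we no longer ask $A\cup X$ to be feasible.

## 4. THE DISTRIBUTED ALGORITHM

As in [24], the stack consists of *layers*, and each element remembers only the layer to which it belongs. There is a pushing stage followed by a popping stage. Fix $0<\epsilon\le1/4$ and let

$$t_0=0,\qquad t_i=(1+\epsilon)^{i-1}\,\frac{w_{\min}}{\Delta}\quad(i\ge1),\qquad R=\left\lceil\frac{(c+1)\ln n}{\epsilon^2}\right\rceil.$$

Let $L$ be the least index with $t_L\ge w_{\max}$.

The pushing stage imitates the sequential algorithm, but it refreshes the rates only at the times $t_i$. Between two such times an element may overpay. Monotonicity keeps the excess small, because the element was paying at least as fast at all earlier times.

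The popping stage handles the layers in reverse order. We cannot delete all unneeded elements of a layer together, since each may be unneeded only because the others are present. Instead, a small random sample $P$ of the layer withdraws tentatively. Those members of $P$ that have rate zero while all of $P$ is absent leave for good, and the others return. This is repeated $R$ times.

One application needs some extra freedom. We maintain a set $Z$ of *donated* elements, initially empty. Just before any evaluation, further elements may be added to $Z$, in a way that can depend on everything that has happened so far. An evaluation at $A$ then returns $d_{A\cup Z}$. Except in Theorem 3, $Z$ stays empty.

---

**Algorithm 1** The distributed algorithm

```
 1: S := ∅;  ℓ(v) := 0 for all v
 2: /* Pushing Stage */
 3: for i = 1 to L do
 4:    evaluate the rates at S; let r(v) be the value received by v
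 5:    ℓ(v) := ℓ(v) + (t_i − t_{i−1}) · r(v) for all v
 6:    B_i := { v : r(v) > 0 and ℓ(v) ≥ w(v) }
 7:    S := S ∪ B_i                     /* push layer i */
 8: /* Popping Stage */
 9: for i = L down to 1 do
10:    repeat R times
11:       form P by including each v in S ∩ B_i
             independently with probability ε
12:       evaluate the rates at S \ P
13:       remove from S every v in P that received the value 0
14: output S ∪ Z
```

---

**Notation 1** *$U_i$ is the set $S\cup Z$ at the $i$-th evaluation of the pushing stage. $K_i$ is the part of $B_i$ that remains in $S$ at the end. Finally, $F_i=U_i\cup K_{i+1}\cup\dots\cup K_L$.*

Thus $U_i\cup B_i\subseteq U_{i+1}$ for $i<L$, the layers are disjoint, and $B_i\cap F_i=\emptyset$. Step $i$ of the pushing stage raises the dual variable of $U_i$ by $t_i-t_{i-1}$, and $\ell(v)$ is the load of $v$.

## 5. ANALYSIS

Throughout this section the rates are monotone. We begin with primal feasibility.

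**Lemma 1** *The output of Algorithm 1 is always feasible.*

PROOF. Suppose that some $v$ has positive rate at $U_L\cup B_L$. Then its rate was at least 1 in every step of the pushing stage. Its load therefore reached $t_L\ge w(v)$ and it was pushed. But then $v\in U_L\cup B_L$ and its rate is zero, a contradiction. By (R1), $S\cup Z$ is feasible when the pushing stage ends.

Now let $Y\subseteq P$ be the set removed in one execution of line 13, and let $A=(S\setminus Y)\cup Z$. Since $A\supseteq(S\setminus P)\cup Z$, every element of $Y$ has rate zero at $A$. The set $A\cup Y=S\cup Z$ is feasible, so $A$ is feasible by Observation 1. Enlarging $Z$ also preserves feasibility. ■

The dual solution is almost feasible.

**Lemma 2** $\displaystyle\sum_{i=1}^L (t_i-t_{i-1})\,b(U_i)\le(1+\epsilon)\,OPT$.

PROOF. By weak duality it suffices to show that the final load of each $v$ is at most $(1+\epsilon)w(v)$. Assume this load is positive, and let $i$ be the last step in which $d_{U_i}(v)>0$. If $i=1$, the load is at most $t_1\Delta=w_{\min}$.

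If $i\ge2$, let $\ell$ be the load of $v$ before step $i$. Since $v$ had not been pushed, $\ell<w(v)$. By monotonicity, $\ell\ge t_{i-1}d_{U_i}(v)$. Step $i$ adds $\epsilon\,t_{i-1}d_{U_i}(v)\le\epsilon\ell$. ■

The next lemma is the heart of the matter. It shows that, up to a small fraction of its cost, what survives of each layer is irredundant.

**Lemma 3** *With probability at least $1-n^{-c}$, for every $i$ there is a set $C_i\subseteq K_i$ that is irredundant over $F_i$ and has $w(C_i)\ge(1-\epsilon)^2w(K_i)$.*

PROOF. Condition on everything that happens before layer $i$ is popped. This fixes $B_i$ and $F_i$. For $v\in K\subseteq B_i$ define

$$q(K,v)=\Pr\left[\,d_{(F_i\cup(K\setminus P))-v}(v)=0\,\right],$$

where $P$ contains each element of $K$ independently with probability $\epsilon$. The event in brackets depends only on $P-v$, so it is independent of the event $v\in P$. We need two facts.

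*(a) If $v\in K'\subseteq K$, then $q(K',v)\le q(K,v)$.* Use the same coins for both sets. Then $K'\setminus P\subseteq K\setminus P$, and a rate that is zero at the smaller set is zero at the larger one.

*(b) An iteration that starts with $S\cap B_i=K$ removes $v\in K$ with probability at least $\epsilon\,q(K,v)$.* With this probability, $v\in P$ and the event in brackets both occur. The rates are then evaluated at $(S\setminus P)\cup Z$, which contains $F_i\cup(K\setminus P)$ however $Z$ has grown. So $v$ receives the value zero.

Fix $v\in B_i$. Let $E_j$ be the event that, after $j$ iterations, the current set $K=S\cap B_i$ contains $v$ and $q(K,v)>\epsilon$. By (a), $E_j\subseteq E_{j-1}$. By (b), $\Pr[E_j\mid E_{j-1}]\le1-\epsilon^2$. Hence

$$\Pr[E_R]\le e^{-\epsilon^2R}\le n^{-c-1}.$$

Each element lies in at most one layer. So, with probability at least $1-n^{-c}$,

$$q(K_i,v)\le\epsilon\qquad\text{for all } i \text{ and all } v\in K_i. \tag{2}$$

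Assume (2) and fix $i$. For the sake of the analysis draw one more sample $P$ from $K_i$, and let

$$C=\{v\in K_i\setminus P:\ d_{(F_i\cup(K_i\setminus P))-v}(v)>0\}.$$

Each $v\in K_i$ lies in $C$ with probability $(1-\epsilon)(1-q(K_i,v))\ge(1-\epsilon)^2$. So some outcome $C_i$ has the required cost. Since $C_i\subseteq K_i\setminus P$, monotonicity gives $d_{(F_i\cup C_i)-v}(v)>0$ for all $v\in C_i$. ■

It remains to pay for the irredundant parts with the dual.

**Lemma 4** *Let the rates be $\rho$-bounded, and for each $i$ let $C_i\subseteq K_i$ be irredundant over $F_i$. Then $\sum_i w(C_i)\le(1+\epsilon)\rho\,OPT$.*

PROOF. Let $X_i=C_i\cup\dots\cup C_L$, which is disjoint from $U_i$. We claim that $X_i$ is irredundant over $U_i$. Take $v\in C_k$ with $k\ge i$. The sets $U_i,C_i,\dots,C_{k-1}$ are contained in $U_k$, and $C_j\subseteq K_j$ for $j>k$. Therefore

$$(U_i\cup X_i)-v\ \subseteq\ (F_k\cup C_k)-v.$$

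The rate of $v$ is positive at the set on the right, hence also at the set on the left. This proves the claim.

An element of $C_k$ has load at least its cost after step $k$. It follows that

$$\sum_k w(C_k)\le\sum_k\sum_{i\le k}(t_i-t_{i-1})\,d_{U_i}(C_k)=\sum_i(t_i-t_{i-1})\,d_{U_i}(X_i)\le\rho\sum_i(t_i-t_{i-1})\,b(U_i).$$

Lemma 2 completes the proof. ■

The algorithm makes $L(R+1)$ evaluations, and $L=O(\epsilon^{-1}\log(2\Delta W))$. Moreover $(1+\epsilon)/(1-\epsilon)^2\le1+5\epsilon$ for $\epsilon\le1/4$. Lemmas 1, 3 and 4 now give the main result.

**Theorem 1** *Consider a covering problem with monotone, $\rho$-bounded rates, and let $0<\epsilon\le1/4$. Algorithm 1 makes*

$$O\!\left(\epsilon^{-3}\log n\,\log(2\Delta W)\right)$$

*evaluations and uses no other communication. Its output $S\cup Z$ is feasible, and with high probability $w(S)\le(1+5\epsilon)\rho\,OPT$. In particular, when nothing is donated it is a $(1+5\epsilon)\rho$-approximation.*

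If an evaluation takes $T$ rounds, the whole algorithm takes $O(T\epsilon^{-3}\log n\log(2\Delta W))$ rounds. For example, take a bipartite network of processors and resources in which each resource imposes its own submodular requirement on the adjacent processors. Let $f$ be the sum of these functions. Then $T=2$, and messages have $O(\log(2\Delta))$ bits. For submodular cover with a value oracle, an evaluation is one batch of at most $n+1$ queries.

## 6. APPLICATIONS

In this section $\epsilon>0$ is a constant, which we rescale without comment. Costs and all other numbers in the input are integers bounded by a polynomial in $n$.

### 6.1 Feedback vertex set

Let $G=(V,E)$ be a simple undirected graph. A set $A$ is feasible if $G-A$ is a forest. Define

$$d_A(v)=\text{the number of edges at } v \text{ that lie on a cycle of } G-A.$$

Conditions (R1) and (R2) and monotonicity are immediate, and we may take $\Delta=n$. An evaluation amounts to finding the bridges of $G-A$.

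**Lemma 5** *These rates are 2-bounded.*

PROOF. Let $H$ consist of the edges that lie on cycles of $G-A$, together with their endpoints. Say that $H$ has $\nu$ vertices and $\mu$ edges. Then $d_A$ is the degree function of $H$, and it is zero outside $H$. For $Y\subseteq V(H)$ let $\mathrm{ex}(Y)=\sum_{v\in Y}(d_A(v)-2)$. Every term is nonnegative, and $\mathrm{ex}(V(H))=2(\mu-\nu)$.

Let $O$ be feasible and let $k=|O\cap V(H)|$. The forest $H-O$ has at most $\nu-k$ edges, and every other edge of $H$ meets $O$. Hence

$$d_A(O)\ge\mu-\nu+k. \tag{3}$$

Let $X$ be irredundant over $A$. Each $v\in X$ lies on a cycle of $H$ that contains no other vertex of $X$. The rest of this cycle lies in one component of $H-X$, and we assign $v$ to that component.

Suppose that a component $Y$ is assigned $a_Y\ge1$ vertices. It has at least $|Y|-1$ internal edges and at least $2a_Y$ edges to $X$. So $2a_Y\le\mathrm{ex}(Y)+2$.

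Choose one assigned vertex, with its cycle, for each such component. These cycles are vertex-disjoint and $O$ meets all of them, so there are at most $k$ such components. Summing gives $2|X|\le\mathrm{ex}(V(H)\setminus X)+2k$. By (3),

$$d_A(X)=\mathrm{ex}(X)+2|X|\le2(\mu-\nu+k)\le2\,d_A(O).\qquad■$$

For the deterministic algorithm we pop each layer exactly.

**Lemma 6** *Given disjoint sets $F,B\subseteq V$ such that $F$ induces a forest, one can find in NC a maximal $B'\subseteq B$ such that $F\cup B'$ induces a forest.*

PROOF. Work in the graph induced by $F\cup B$. Subdivide every edge inside $B$ and put the new vertices in the forest. This does not change which sets $B'$ are allowed, and it makes $B$ independent. Add the isolated vertices of $B$ at once.

Call a vertex of $B$ *live* if it has not been added and its neighbors lie in distinct trees of the current forest. A vertex with two neighbors in one tree can never be added later. Initially we mark all trees. We maintain the invariant that every live vertex touches a marked tree, and repeat two steps.

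1. Among the live vertices that touch exactly one marked tree, add a maximal set in which no two touch the same unmarked tree. No cycle arises, because each unmarked tree is attached to at most one new vertex and each new vertex to one marked tree. The enlarged trees keep their marks. By maximality, every vertex that is still live now touches at least two marked trees.

2. Add a maximal set of live vertices in which no two touch the same tree. Again no cycle arises. Mark the trees created in this step and unmark all others. By maximality the invariant holds.

Each newly marked tree contains at least two previously marked ones. So after $O(\log n)$ repetitions no tree is marked, and hence no vertex is live. Each step needs connected components and one maximal independent set, and both are in NC [22]. ■

**Theorem 2** *For fixed $\epsilon>0$, in an undirected graph with $n$ vertices, $m$ edges and polynomially bounded positive integer costs, a $(2+\epsilon)$-approximate feedback vertex set can be computed:*

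*(a) with high probability, in $O(\log^3n)$ time on a PRAM with $O(n+m)$ processors;*

*(b) with high probability, in $\tilde O(D+\sqrt n)$ CONGEST rounds;*

*(c) with high probability, in $O(\log^2n)$ semi-streaming passes;*

*(d) deterministically in NC.*

PROOF. By Theorem 1 and Lemma 5, parts (a)–(c) reduce to $O(\log^2n)$ computations of the bridges of an induced subgraph $G-A$.

(a) Bridges can be found in $O(\log n)$ time with $O(n+m)$ processors [27].

(b) In $\tilde O(D+\sqrt n)$ rounds one can compute a rooted minimum spanning tree, and also aggregate $O(\log n)$-bit vertex values over every subtree of it [16]. Give weight 0 to the edges of $G-A$ and weight 1 to the others. The tree then contains a spanning forest of $G-A$, and the non-tree edges of $G-A$ are not bridges.

Following [25], give each non-tree edge of $G-A$ a random $O(\log n)$-bit label. Give each vertex the XOR of the labels of its edges. For a tree edge $e$ of $G-A$, the XOR over the subtree below $e$ is zero if $e$ is a bridge of $G-A$, and it is uniformly distributed otherwise. This identifies all bridges with high probability.

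(c) In one pass, count the degrees in $G-A$ and maintain two forests. Insert each edge of $G-A$ into the first forest in which it closes no cycle, if there is one. The union of the forests keeps at least $\min(2,j)$ edges of every cut of size $j$. So it has the same bridges as $G-A$.

(d) The pushing stage is deterministic and has $O(\log n)$ layers. To pop layer $i$, apply Lemma 6 with $F=V\setminus S$ and $B=B_i$, and remove $B'$ from $S$. The set $S$ stays feasible. By maximality, $K_i$ itself is irredundant over $F_i$. Lemma 4 with $C_i=K_i$ gives the ratio. ■

Neither term in (b) can be avoided, up to polylogarithmic factors, even for a polynomially large integer ratio $\alpha$.

For the term $\sqrt n$ we use a result of Das Sarma et al. [12]. Deciding whether a given subgraph $H$ contains a cycle, with small constant error probability, takes $\tilde\Omega(\sqrt n)$ rounds on certain networks with $m=O(n)$ edges and diameter $O(\log n)$. Subdivide every edge of such a network, and let one endpoint simulate the new vertex. Give cost 1 to the new vertices on edges outside $H$, and cost $\alpha m+1$ to all other vertices. An $\alpha$-approximate solution avoids the expensive vertices if and only if $H$ is acyclic.

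For the term $D$, take a ring in which a vertex $u$ costs $\alpha+1$, the opposite vertex costs either 1 or $(\alpha+1)^2$, and the rest cost $(\alpha+1)^2$. Then $u$ must stay out of the solution in the first case and join it in the second.

Both obstacles disappear if a small additive error is allowed. We then obtain an algorithm that is efficient in the sense of [24].

**Theorem 3** *In the setting of Theorem 2, let $1/n\le\delta\le1$. In $O(\delta^{-1}\log^5n)$ CONGEST rounds one can compute sets $S$ and $Z$ such that, with high probability, $S\cup Z$ is a feedback vertex set and $w(S)\le(2+\epsilon)OPT$. Each vertex belongs to $Z$ with probability at most $\delta$.*

PROOF. We use the decomposition by random shifts of [14, 23]. For $n^{-O(1)}\le\beta\le1$, it runs in $O(\beta^{-1}\log n)$ CONGEST rounds and deletes each vertex with probability at most $\beta$. With high probability every remaining component has diameter $O(\beta^{-1}\log n)$.

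Let $Q=O(\log^2n)$ be the number of evaluations and let $\beta=\delta/Q$. Before an evaluation at $A$, decompose $G-(A\cup Z)$ and donate the deleted vertices to $Z$. Each remaining component then finds its own bridges in a number of rounds linear in the diameter bound [25].

The total time is $O(Q\beta^{-1}\log n)$. A vertex is donated with probability at most $Q\beta=\delta$. Theorem 1 and Lemma 5 give the other claims. ■

### 6.2 Priorities and loss minimization

Many primal-dual algorithms raise only the dual variable of a most violated constraint. Their rates are not monotone, because attention moves from one constraint to another. This can be repaired when the choice is governed by few levels of priority.

Suppose that a set is feasible when it satisfies each of $m$ constraints. Each constraint $j$ is itself a covering problem, with monotone rates $d^j\le\Delta$ and right-hand sides $b^j$. It also has an integer *priority* $\pi_j(A)\in[0,h]$ that never increases as $A$ grows. Put

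$$\Gamma=\lceil mn\Delta/\epsilon\rceil,\qquad d_A(v)=\sum_j\Gamma^{\pi_j(A)}d^j_A(v).$$

**Lemma 7** *The function $d$ is a monotone rate function with values at most $m\Delta\Gamma^h$. Suppose that $d^j_A(X)\le\rho\,b^j(A)$ whenever $X$ is irredundant over $A$ for $d$ and $j$ has the highest priority among the constraints violated by $A$. Then $d$ is $(\rho+\epsilon)$-bounded.*

PROOF. We have $d_A(v)=0$ exactly when $d^j_A(v)=0$ for all $j$, so (R1) and (R2) are inherited. Each summand is a product of nonnegative nonincreasing functions of $A$, which gives monotonicity.

If $A$ is feasible, (1) is trivial. Otherwise let $J$ be the set of violated constraints of the highest priority, and call this priority $p$. Then $b(A)\ge\Gamma^p\sum_{j\in J}b^j(A)\ge\Gamma^p$. Satisfied constraints contribute nothing to $d_A$. Hence

$$d_A(X)\le\rho\,\Gamma^p\sum_{j\in J}b^j(A)+mn\Delta\,\Gamma^{p-1}\le(\rho+\epsilon)\,b(A).\qquad■$$

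In the *loss minimization* problem, a resource has a nonnegative capacity in each time slot. Job $v$ has a fixed interval $I_v$ of slots, a width $s_v>0$ and a penalty $w(v)$. We must reject jobs of minimum total penalty so that the others fit. Bar-Noy et al. [4] gave a sequential 4-approximation, and the counting argument below is theirs.

**Theorem 4** *For fixed $\epsilon>0$ and polynomially bounded integer data, loss minimization has a $(4+\epsilon)$-approximation in RNC.*

PROOF. There is one constraint for each slot $j$. Let $e_j(A)\ge0$ be the overload of slot $j$ after the jobs in $A$ are rejected. Put $d^j_A(v)=\min(s_v,e_j(A))$ if $v\notin A$ and $j\in I_v$, and zero otherwise. These are monotone rates, and $b^j(A)\ge e_j(A)$. Let

$$\pi_j(A)=\lfloor\log_{1+\epsilon}\max(1,e_j(A))\rfloor,\qquad M=\max_j e_j(A).$$

Let $X$ be irredundant over $A$. Each $v\in X$ has a slot $j_v\in I_v$ that remains overloaded when $(A\cup X)-v$ is rejected.

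Fix a slot $j$, and consider the jobs $v\in X$ with $j\in I_v$ and $j_v\le j$. If there are any, let $u$ be one with the latest $j_u$. The intervals of all the others contain $j_u$. Their total width is therefore less than $e_{j_u}(A)\le M$, and $u$ itself contributes at most $M$ to $d^j_A(X)$. The jobs with $j_v>j$ are handled symmetrically. Thus $d^j_A(X)\le4M$.

If $j$ is violated and has the highest priority, then $M\le(1+\epsilon)e_j(A)$. So Lemma 7 applies with $\rho=4(1+\epsilon)$ and $h=O(\log n)$. The combined rates have $O(\log^2n)$ bits and can be evaluated in NC. By Theorem 1, $O(\log^3n)$ evaluations suffice. ■

## 7. LIMITS OF THE SCHEMA

We finally show that neither hypothesis of Theorem 1 can be dropped. A *black-box algorithm* accesses the problem only through evaluations. In each round it may request many of them, and it sees all the answers.

Fix $k\ge2$, let $n=32k^5$ and give all elements cost 1. Choose disjoint sets $V_1,\dots,V_k\subseteq V$ of size $s=4k^3$ uniformly at random, and let $h_i=s-2k^2i$. A set $A$ *satisfies part $i$* if $|A\cap V_i|\ge h_i$. It is feasible if it satisfies all parts. Thus $OPT\le4k^4$.

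We consider two rate functions, both zero when $A$ is feasible. For infeasible $A$:

- the *uniform* rates are 1 on all of $V\setminus A$;
- the *ordered* rates are 1 on $V_i\setminus A$, where $i$ is the first part not satisfied by $A$, and 0 elsewhere.

Both obey (R1) and (R2).

**Observation 2** *The uniform rates are monotone and satisfy (1) with $\rho=1$ for minimal completions. The ordered rates are 1-bounded.*

For the uniform rates, every minimal completion of $A$ has exactly $\sum_i\max(0,h_i-|A\cap V_i|)=b(A)$ elements. For the ordered rates, let $i$ be the first part not satisfied by $A$, and let $X$ be irredundant over $A$. If there is some $v\in X\cap V_i$, then $(A\cup X)-v$ does not satisfy part $i$. So in all cases $d_A(X)=|X\cap V_i|\le h_i-|A\cap V_i|=b(A)$.

With either rate function, then, the sequential algorithm finds an optimal solution.

**Theorem 5** *For both rate functions, a randomized black-box algorithm that makes at most $Q$ evaluations in $k-1$ rounds outputs a feasible set of cost less than $k\cdot OPT$ with probability at most $2k(Q+1)e^{-k/2}$. Here $k=\Theta(n^{1/5})$.*

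PROOF. Fix the coins of the algorithm, and treat its output as one more request, made in round $k$. Consider a modified run in which round $r$ is answered as if only parts $1,\dots,r$ existed. In this run the requests of round $r$ depend only on $V_1,\dots,V_{r-1}$.

Condition on these sets and let $N_r$ be the complement of their union. Each $V_i$ with $i\ge r$ is a uniformly random $s$-subset of $N_r$. By Hoeffding's inequality for sampling without replacement, a request $A$ of round $r$ satisfies

$$\left|\,|A\cap V_i|-s\,\frac{|A\cap N_r|}{|N_r|}\,\right|\le k^2 \tag{4}$$

except with probability $2e^{-2k^4/s}=2e^{-k/2}$. By a union bound, (4) holds for all requests and all $i\ge r$, except with the probability in the statement. Assume that it does.

If a request $A$ of round $r$ satisfies part $r$, then for every $i>r$,

$$|A\cap V_i|\ge|A\cap V_r|-2k^2\ge h_r-2k^2\ge h_i.$$

So either $A$ is feasible or its first unsatisfied part has index at most $r$. All the modified answers are therefore correct, and the modified run is the true run.

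If the output $A$ is feasible, then $|A\cap V_k|\ge h_k=2k^3$. By (4), $|A\cap N_k|\ge|N_k|/4$. Since $|N_k|\ge n/2$, we obtain $|A|\ge n/8=4k^5\ge k\cdot OPT$. ■

In this problem every minimal feasible set is optimal. So even with monotone rates, a black-box algorithm with polynomially many evaluations cannot carry out exact reverse delete in polylogarithmically many rounds.
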